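# Forward relative performance games with heterogeneous consumption feedback: a sharp threshold for equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the investment-consumption games of Broux-Quemerais, Matoussi and Zhou, in which agents use CRRA forward relative performance criteria with non-zero volatility. The consumption utility reacts to individual and to average consumption, with weights $\lambda$ and $\lambda'$. A mean-field equilibrium was known to exist when both weights equal one constant $\lambda\ge1$; heterogeneous weights and unequal weights were left open. For bounded data and type-dependent weights with $\lambda\ge1$, we identify an explicit index $R$ that governs existence. If $R<1$, there is a unique global equilibrium, under an integrability condition which is automatic when $\lambda'=\lambda$ or when $\lambda$ is bounded away from $1$. If $R>1$, there is no equilibrium once initial consumption is scaled up sufficiently. At $R=1$ we prove existence under additional conditions, and show that it can fail without them. For deterministic weights, this gives a necessary and sufficient condition for existence for all initial data. An analogous threshold holds for the $n$-player game.

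## Introduction

This paper concerns portfolio games in which each agent trades her own stock, consumes, and compares her wealth and consumption with geometric averages over her competitors. The stocks are correlated through a common noise. We ask for which populations such a game has an equilibrium under forward preferences.

Forward utilities, due to Musiela and Zariphopoulou [11], are fixed at the initial date and then evolve so as to satisfy a martingale optimality principle. Criteria with consumption and non-zero volatility are studied in [5]. The asset specialization game was solved under expected utility in [10] and, with consumption, in [9]. Forward relative criteria were proposed in [1]. Dos Reis and Platonov [4] solved the forward consumption game with zero utility volatility and a consumption preference parameter shared by all agents.

The closest work is that of Broux-Quemerais, Matoussi and Zhou [3]. Their utilities from wealth and consumption are $Z_tu(x)$ and $\phi_tu(x)$, where $u$ is the power utility with risk aversion $\alpha$. Time consistency determines the drift of $Z$. The drift of $\phi$ contains the feedback
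$$-\lambda'(1-\alpha)\theta\,\overline{c_t}-\lambda\alpha\,c_t ,$$
where $\theta$ is the competition parameter, $c$ the equilibrium consumption rate and $\overline c$ its population mean. Theorem 3.2 of [3] gives a mean-field equilibrium when $\lambda'=\lambda\ge1$ is deterministic. In that case the conditional law drops out and consumption solves a scalar logistic equation. Remark 3.2 of [3] leaves two cases open: a weight $\lambda$ that varies across the population, and $\lambda'\ne\lambda$. Both lead to a conditional McKean–Vlasov equation with quadratic drift, to which the general theory of [8] does not directly apply. Remark 2.1 of [3] raises a related difficulty for $n$ agents whose risk aversions lie on both sides of $1$.

Our aim is to treat these cases together. We assume throughout that the data are bounded, whereas [3] leaves the integrability of the types implicit. Let $\lambda\ge1$ and $\lambda'$ depend on the type, and set
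$$p=\frac{\theta(1-\alpha)}{\alpha},\qquad \ell=\lambda-1,\qquad q=(\lambda'-1)p .$$
The equation $\gamma=\mathbb E[(q-p\gamma)^+]$ has a unique root, and we define
$$R=\mathbb E\left[\frac{(p\gamma-q)^+}{\ell}\right].$$
The main result, Theorem 3.1, locates the threshold at $R=1$. Below it, and under either of two integrability conditions, there is a unique equilibrium for all initial data. Above it, there is none for large initial consumption. This has three consequences.

- If $\lambda'=\lambda$, then $R<1$ alone suffices. In particular, any bounded distribution of $\lambda\ge1$ is allowed when $\alpha>1$ for all agents.
- Heterogeneity of $\lambda=\lambda'$ can by itself destroy the equilibrium. Take $\alpha=1/2$, $\theta=1$, and two equal groups with weights $2$ and $\lambda_2\ge4$. An equilibrium exists for all initial data if and only if $\lambda_2\le10$.
- For deterministic $\lambda\ge1$ and $\lambda'$, existence for all initial data is equivalent to two linear inequalities.

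The consumption equation is a Lotka–Volterra system with interactions of both signs. For finitely many species without noise, uniform boundedness for all growth rates is characterized by the B-matrices of [6, Chapter 15]. Our index was suggested by viewing the equation as a smoothed reflection problem, for which solvability is also an algebraic property of the interaction matrix [12]. Subcritical, critical and supercritical regimes for particles interacting through local times appear in [2]. Lyapunov criteria for moment blow-up of McKean–Vlasov diffusions without common noise are given in [7]. Our proofs use none of these results. They are pathwise and rest on one inequality between the geometric and arithmetic means of consumption (Lemma 1.3).

Section 1 reduces both games to one equation and proves the estimates for it. Section 2 treats the $n$-agent game. Section 3 contains the mean-field theorem and its examples, and Section 4 discusses the hypotheses.

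**Notations.** We write $x^\pm=\max(\pm x,0)$. We use the conventions $0/0=0$, $x/0=\infty$ for $x>0$, $0\cdot\infty=0$ and $0^0=1$. A process is called bounded if, on each compact time interval, it is bounded by a deterministic constant.

## 1 Forward relative performance criteria and the consumption equation

### 1.1 Asset specialization and criteria of CRRA type

We describe the two games of [3] in a common notation.

**The $n$-agent setting –** There are $n\ge2$ agents with deterministic types. The filtration is generated by a Brownian motion $\mathbf W=(W^1,\dots,W^n,B)$. The agent index is usually omitted. For agent $i$, a bar denotes the average $\overline f=\frac1{n-1}\sum_{j\ne i}f^j$.

**The mean-field setting –** The probability space is the completed product $(\Omega^0\times\Omega^1,\mathbb P^0\otimes\mathbb P^1)$. The first factor carries $B$. The second carries the type vector $\zeta$ and an independent Brownian motion $W$. The filtration is generated by $\zeta$ and $\mathbf W=(W,B)$. A bar denotes integration against $\mathbb P^1$, so $\overline{f_t}=\mathbb E[f_t\mid\mathcal F^B_t]$ for adapted $f$.

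Filtrations are augmented. A pair such as $\Sigma=(\nu,\sigma)$ or $\delta^Z=(\delta^{Z,W},\delta^{Z,B})$ lists the loadings on the agent's own noise and on $B$; its other coordinates are zero. Wealth evolves as
$$dX_t/X_t=\pi_t(\mu_t\,dt+\Sigma_t\cdot d\mathbf W_t)-c_t\,dt,\qquad X_0=x_0 .$$
A strategy $(\pi,c)$ is admissible on $[0,T]$ if it is progressively measurable, $c>0$, and $\mathbb E\int_0^T(\pi_t^2+c_t)dt<\infty$.

Suppose the population plays $(\pi^*,c^*)$. Put $\widetilde X=\exp\overline{\log X^*}$ and $\widetilde C=\exp\overline{\log c^*}$. An agent who plays $(\pi,c)$ has relative wealth $\widehat X=X/\widetilde X^\theta$, relative consumption rate $\widehat c=c/\widetilde C^\theta$, and criterion
$$Q^{\pi,c}_t=Z_tu(\widehat X_t)+\int_0^t\phi_s\,u(\widehat c_s\widehat X_s)\,ds,\qquad u(x)=\frac{x^{1-\alpha}}{1-\alpha}.$$
The factors $Z$ and $\phi$ start from $z_0$ and $\phi_0$, and satisfy
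$$dZ/Z=b^Zdt+\delta^Z\cdot d\mathbf W,\qquad d\phi/\phi=b^\phi dt+\delta^\phi\cdot d\mathbf W, \tag{1.1}$$
$$b^\phi=a^\phi-\lambda'(1-\alpha)\theta\,\overline{c^*}-\lambda\alpha\,c^* . \tag{1.2}$$
They do not change when the agent deviates. The weight $\lambda'$ is denoted $\overline\lambda$ in [3].

**Assumption 1.1.** The parameters $\alpha\in(0,1)\cup(1,\infty)$, $\theta\in[0,1]$, $\lambda$, $\lambda'$, $x_0$, $z_0$, $\phi_0$ are $\mathcal F_0$-measurable. The variables $\log\alpha$, $\lambda$, $\lambda'$, $\log x_0$, $\log z_0$, $\log\phi_0$ are bounded. The processes $\mu$, $\Sigma$, $|\Sigma|^{-1}$, $\delta^Z$, $\delta^\phi$, $a^\phi$ are progressively measurable and bounded. In the $n$-agent game, $\alpha_i>\theta_i/(n-1+\theta_i)$ for all $i$, as in [3, Theorem 2.1].

**Definition 1.1.** An equilibrium on $[0,T]$ is a quadruple $(Z,\phi,\pi^*,c^*)$ such that, for every agent:

- $(\pi^*,c^*)$ is admissible, and $\overline{|\log c^*|}<\infty$ holds $dt\otimes d\mathbb P$-a.e.;
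- $Z$ and $\phi$ are positive Itô processes satisfying (1.1) and (1.2), for some drift $b^Z$;
- $Q^{\pi^*,c^*}$ is a finite local martingale, and $Q^{\pi,c}$ is a local supermartingale for every admissible $(\pi,c)$ for which it is finite.

An equilibrium is global if these properties hold for every $T$. Uniqueness is understood up to null sets.

### 1.2 Reduction to a consumption equation

Let $p,\ell,q$ be as in the introduction. They are bounded, and since $\alpha$ is bounded, $p\ge-r$ for some constant $r\in(0,1)$. In the $n$-agent game, the last condition of Assumption 1.1 reads $p_i<n-1$.

As in [9, 10], averages over competitors can be replaced by the full average $\langle y\rangle=\frac1n\sum_jy^j$. Indeed, for $-r\le h<n-1$,
$$y+h\overline y=\Big(1-\frac h{n-1}\Big)\Big(y+\frac{nh}{n-1-h}\langle y\rangle\Big),\qquad \frac{nh}{n-1-h}\ge-\frac{nr}{n-1+r}>-1. \tag{1.3}$$

The next proposition follows the verification argument of [3]. We include the proof because we also need the converse implication.

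**Proposition 1.1.** *Under Assumption 1.1, there are bounded processes $\pi^*$ and $a^Z$, determined by the population's coefficients $(\alpha,\theta,\mu,\Sigma,\delta^Z)$, with the following property. Define $\xi$ by*
$$\alpha\xi_t=\log\frac{\phi_0}{z_0}+\int_0^t\Big(a^\phi-a^Z-\tfrac12|\delta^\phi|^2+\tfrac12|\delta^Z|^2\Big)ds+\int_0^t(\delta^\phi-\delta^Z)\cdot d\mathbf W .$$
*Equilibria on $[0,T]$ correspond one-to-one to admissible rates $c^*$ with $\overline{|\log c^*|}<\infty$ and*
$$\log c^*_t+p\,\overline{\log c^*_t}=\xi_t-\int_0^t\big(\ell c^*_s+q\,\overline{c^*_s}\big)ds\qquad dt\otimes d\mathbb P\text{-a.e.} \tag{1.4}$$
*In every equilibrium the portfolio is $\pi^*$, the process $Q^{\pi^*,c^*}$ is a true martingale, and*
$$b^Z=a^Z-(1-\alpha)\theta\,\overline{c^*}-\alpha c^*. \tag{1.5}$$

*Proof.* **Dynamics of the criterion –** Average the dynamics of $\log X^*$, using the stochastic Fubini theorem in the mean-field case. This gives
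$$d\log\widetilde X=(\widetilde\mu-\overline{c^*})dt+\widetilde\Sigma\cdot d\mathbf W,\qquad \widetilde\mu=\overline{\mu\pi^*-\tfrac12|\pi^*\Sigma|^2}.$$
Here $\widetilde\Sigma=\overline{\pi^*\Sigma}$ for $n$ agents, and $\widetilde\Sigma=(0,\overline{\sigma\pi^*})$ in the mean-field game. In both cases $\Sigma\cdot\widetilde\Sigma=\sigma\,\overline{\sigma\pi^*}$.

Let $M=Z\widehat X^{1-\alpha}>0$. By Itô's formula, the drift of $Q^{\pi,c}$ is
$$M\Big[\frac{b^Z}{1-\alpha}+\theta\,\overline{c^*}+F(\pi)+H(c)\Big], \tag{1.6}$$
where
$$F(\pi)=\mu\pi-\tfrac12|\pi\Sigma|^2-\theta\widetilde\mu+\tfrac{1-\alpha}2|\pi\Sigma-\theta\widetilde\Sigma|^2+\delta^Z\cdot(\pi\Sigma-\theta\widetilde\Sigma),\qquad H(c)=\frac\phi Z\,\widetilde C^{-\alpha p}u(c)-c .$$
Both functions are strictly concave.

**Optimal strategies –** In an equilibrium, test the deviations $(v,v'c^*)$ with rational constants $v$ and $v'>0$. Their criteria are finite, because the consumption integrand is that of $Q^{\pi^*,c^*}$ multiplied by a continuous process. Hence, almost everywhere, (1.6) is non-positive for all $(\pi,c)$ and vanishes at $(\pi^*,c^*)$. The first order conditions give
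$$\pi^*=\frac{\mu+\delta^Z\cdot\Sigma}{\alpha|\Sigma|^2}-\frac{p\sigma}{|\Sigma|^2}\,\overline{\sigma\pi^*},\qquad c^*=\Big(\frac\phi Z\Big)^{1/\alpha}\widetilde C^{-p}. \tag{1.7}$$
Since $H(c^*)=\alpha c^*/(1-\alpha)$, we obtain (1.5) with $a^Z=-(1-\alpha)F(\pi^*)$.

For $y=\sigma\pi^*$, the first equation in (1.7) prescribes $y+h\overline y$, where $h=p\sigma^2/|\Sigma|^2\in[-r,p^+]$. In the mean-field game, averaging determines $\overline y$, because $1+\overline h\ge1-r$. For $n$ agents, the same argument applies after (1.3). So this equation has exactly one solution $\pi^*$, and both $\pi^*$ and $a^Z$ are bounded.

**Consumption –** By (1.2) and (1.5), $\alpha^{-1}\log(\phi/Z)$ equals the right side of (1.4). The second equation in (1.7) is therefore (1.4). Conversely, given an admissible solution of (1.4), define $Z$ and $\phi$ by the linear equations (1.1), with drifts (1.5) and (1.2). Then (1.7) holds, so (1.6) is non-positive and vanishes at $(\pi^*,c^*)$.

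**Martingale property –** At the optimum, the consumption integrand equals $c^*M/(1-\alpha)$, so the criterion is finite. Moreover
$$dM=M(-c^*dt+V\cdot d\mathbf W),\qquad dQ^{\pi^*,c^*}=\frac{M}{1-\alpha}\,V\cdot d\mathbf W,$$
where $V=\delta^Z+(1-\alpha)(\pi^*\Sigma-\theta\widetilde\Sigma)$ is bounded. Thus $M$ is dominated by $M_0$ times the stochastic exponential of $\int V\cdot d\mathbf W$, and $(1-\alpha)Q^{\pi^*,c^*}$ is a square integrable martingale. The factor $(1-\alpha)^{-1}$ is $\mathcal F_0$-measurable. If it is not integrable, the martingale property of $Q^{\pi^*,c^*}$ is understood conditionally on the type. ∎

The initial value, drift and volatility of $\xi$ are bounded. Hence $\sup_{t\le T}|\xi_t|$ has exponential moments of all orders.

### 1.3 Pathwise analysis of the consumption equation

In this subsection, $\langle\cdot\rangle$ is the expectation on an arbitrary probability space $E$, whose points represent agents. Let $p,\ell,q$ be bounded measurable functions on $E$, with $\ell\ge0$ and $p\ge-r$ for some $r\in(0,1)$. Put $D=1+\langle p\rangle>0$.

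An *input* is a measurable function $\xi$ on $\mathbb R_+\times E$, continuous in time, such that $\xi^*_T=\sup_{t\le T}|\xi_t|$ satisfies $\langle e^{\xi_T^*}\rangle<\infty$ for all $T$. We study
$$\log c_t+p\langle\log c_t\rangle=\xi_t-\ell I_t-qm_t,\qquad I_t=\int_0^tc_s\,ds,\qquad m_t=\langle I_t\rangle . \tag{1.8}$$
A solution on $[0,T]$ is a measurable $c>0$ such that $m_T<\infty$, $\langle|\log c_t|\rangle<\infty$ for a.e. $t$, and (1.8) holds a.e.

The continuous function $x\mapsto x-\langle(q-px)^+\rangle$ has slope at least $1-r$ and is non-positive at $0$. It therefore has a unique zero $\gamma\ge0$. Define
$$k=p\gamma-q,\qquad R=\langle k^+/\ell\rangle\in[0,\infty]. \tag{1.9}$$
Then $\gamma=\langle k^-\rangle$, and so $D\gamma-\langle q\rangle=\langle k^+\rangle$. Consider the conditions

- **(C1)** $\langle p^+/\ell\rangle<\infty$;
- **(C2)** either $R=0$, or $\big\langle\log\big(1+\ell|k|^{-p^-}\big)\big\rangle<\infty$.

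**Definition 1.2.** The triple $(p,\ell,q)$ is *tame* in either of the following cases:

- $R<1$, and (C1) or (C2) holds;
- $R=1$, $\operatorname{ess\,inf}\ell>0$, and (C2) holds.

Condition (C1) holds if $\operatorname{ess\,inf}\ell>0$ or if $p\le0$. Condition (C2) holds if $p\ge0$.

**Lemma 1.2.** *For every input, (1.8) has a unique maximal solution on an interval $[0,T^*)$. It has a version continuous in time, and $m$ is $C^1$ with $\dot m=\langle c\rangle>0$. If $T^*<\infty$, then $m_t\to\infty$ as $t\uparrow T^*$. The solution at time $t$ is a measurable function of the input up to time $t$.*

*Proof.* Averaging (1.8) gives
$$D\langle\log c_t\rangle=\langle\xi_t\rangle-\langle\ell I_t\rangle-\langle q\rangle m_t. \tag{1.10}$$
Set $y=(m,\langle\ell I\rangle)$, $\hat\xi=\xi-p\langle\xi\rangle/D$ and $h=(p\langle q\rangle/D-q,\ p/D)$. Then (1.8) is equivalent to $e^{\ell I}\dot I=e^{\hat\xi+h\cdot y}$. This gives the continuous version, and $m\in C^1$ by dominated convergence.

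Let $G_\ell(z)=\ell^{-1}\log(1+\ell z)$, with $G_0(z)=z$. Integrating as for the scalar logistic equation, we reach the equivalent system
$$I_t=G_\ell\Big(\int_0^te^{\hat\xi_s+h\cdot y_s}ds\Big),\qquad y_t=\langle(1,\ell)I_t\rangle .$$
This is a fixed point problem for a continuous path $y$ in $\mathbb R^2$. In the exponent, replace $y_s$ by its projection onto a ball. Since $G_\ell$ is 1-Lipschitz on $\mathbb R_+$ and $\langle e^{\xi^*_T}\rangle<\infty$, the resulting map $\Psi$ satisfies
$$|\Psi(y)_t-\Psi(y')_t|\le C\int_0^t|y_s-y'_s|\,ds,\qquad t\le T.$$
Picard iteration gives a unique fixed point, which is measurable and non-anticipative in the input. Fixed points for two balls agree until they leave the smaller ball. Letting the radius grow, and using $m\le|y|\le(1+\|\ell\|_\infty)m$, proves the lemma. ∎

Both directions of the threshold come from the next lemma. Fix a continuous real function $g$ and a number $\beta\ge0$. Since $\langle(k+\beta(1+p))^+\rangle\le\langle k^+\rangle+D\beta$, we can choose a constant $b\ge0$ such that
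$$f=k+\beta(1+p)+b\quad\text{satisfies}\quad\langle f^+\rangle=\langle k^+\rangle+D\beta .$$
We take $b=0$ when $\beta=0$. Note that $f\ge k$. Set $S=\{f>0\}$ and
$$\eta=\xi-(1+p)g,\qquad \rho=\frac{\langle\mathbf 1_S\rangle}{1+\langle p\mathbf 1_{S^c}\rangle},$$
$$w^\beta=g-\langle\log c\rangle-(\gamma+\beta)m,\qquad \tau^\beta=\log\dot m-g+(\beta+b)m .$$

**Lemma 1.3.** *We have $\rho\in[0,1]$. Along any solution of (1.8),*
$$\log(c/\dot m)=\eta+pw^\beta-\tau^\beta+fm-\ell I, \tag{1.11}$$
$$Dw^\beta=\langle\ell I-f^+m-\eta\rangle, \tag{1.12}$$
$$w^\beta+\rho\,\tau^\beta\ge-\frac{1+\langle|\eta|\rangle}{1-r}. \tag{1.13}$$

*Proof.* Identity (1.11) is a rewriting of (1.8). Identity (1.12) follows from (1.10), since $D(\gamma+\beta)-\langle q\rangle=\langle f^+\rangle$.

In (1.12), use $\ell I\ge0$ on $S^c$ and substitute (1.11) on $S$. This gives
$$Dw^\beta\ge\langle p\mathbf 1_S\rangle w^\beta-\langle\mathbf 1_S\rangle\tau^\beta-\langle\mathbf 1_S\log(c/\dot m)\rangle-\langle\eta\mathbf 1_{S^c}\rangle .$$
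Now $\langle\mathbf 1_S\log(c/\dot m)\rangle\le\langle c/\dot m\rangle=1$. Also
$$D-\langle p\mathbf 1_S\rangle=1+\langle p\mathbf 1_{S^c}\rangle\ge1-r\langle\mathbf 1_{S^c}\rangle\ge\max\big(1-r,\langle\mathbf 1_S\rangle\big).$$
This proves $\rho\le1$ and (1.13). ∎

**Theorem 1.4.**

(i) *If $(p,\ell,q)$ is tame, then $T^*=\infty$ for every input, and*
$$m_T\le C\langle e^{\xi_T^*}\rangle^C,$$
*where $C$ depends only on $T$ and the law of $(p,\ell,q)$.*

(ii) *If $R>1$, there is $C_0>0$, depending only on the law of $(p,\ell,q)$, with the following property. Whenever (1.8) has a solution on $[0,T]$, every continuous function $g$ satisfies*
$$\log\int_0^Te^{g_t}dt\le C_0\Big(1+\Big\langle\sup_{t\le T}|\xi_t-(1+p)g_t|\Big\rangle\Big). \tag{1.14}$$

*Proof of (i).* Take $g=0$ and $\beta=0$ in Lemma 1.3. Write
$$w=w^0,\qquad w^*_t=\sup_{s\le t}w_s^+,\qquad \xi^*=\xi_T^*,\qquad L=1+\log\langle e^{\xi^*}\rangle\ge1+\langle\xi^*\rangle .$$
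The constant $C$ may change from line to line. By Lemma 1.2, it suffices to prove $m_t\le e^{CL}$ for all $t\le T$ with $t<T^*$.

**Individual estimate –** By (1.11), $e^{\ell I}c=e^{\xi+pw+km}$. Define
$$A_t=\int_0^te^{\xi_s+pw_s}e^{km_s-k^+m_t}ds,\qquad \Theta_t=\int_0^te^{km_s-k^+m_t}ds\le T,\qquad J=\ell I-k^+m .$$
Integrating, and recalling (1.12),
$$I_t=G_\ell\big(e^{k^+m_t}A_t\big),\qquad e^{J_t}=e^{-k^+m_t}+\ell A_t,\qquad Dw_t=\langle J_t-\xi_t\rangle. \tag{1.15}$$
Let $\chi=\rho p^-\in[0,r]$. Using (1.13) on $\{p<0\}$, we have $e^{pw_s}\le e^{p^+w_t^*+CL}\,\dot m_s^{\chi}$ for $s\le t$. Moreover
$$\int_0^te^{km_s-k^+m_t}\dot m_s\,ds\le m_t\wedge|k|^{-1}.$$
Hölder's inequality therefore gives
$$A_t\le e^{\xi^*+p^+w^*_t+CL}\big(m_t\wedge|k|^{-1}\big)^{\chi}\,\Theta_t^{1-\chi}. \tag{1.16}$$

**Upper bound on $w$ –** Put $N_t=\log\big(1+\ell(m_t\wedge|k|^{-1})^\chi\big)$, which is non-decreasing in $t$. By (1.15) and (1.16),
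$$J_s\le\xi^*+p^+w_t^*+CL+N_t,\qquad s\le t. \tag{1.17}$$
Averaging gives $Dw^*_t\le\langle p^+\rangle w_t^*+CL+\langle N_t\rangle$. Here $D-\langle p^+\rangle=1-\langle p^-\rangle\ge1-r$.

We always have $\langle N_t\rangle\le C+\log(1+m_t)$. Under (C2) we have $\langle N_t\rangle\le C$. Indeed, $R=0$ forces $\rho=\chi=0$, and otherwise we use $(m_t\wedge|k|^{-1})^\chi\le1+|k|^{-p^-}$. Thus
$$w_t^*\le C\big(L+\log(1+m_t)\big)\ \text{ in general},\qquad w^*_t\le CL\ \text{ under (C2)}. \tag{1.18}$$

**The case $R<1$ –** For $x,z\ge0$ we have $G_\ell(e^xz)\le x/\ell+z$. Apply this to (1.15) as follows.

- Under (C2), take $x=k^+m_t$ and $z=A_t$.
- Under (C1), take $x=k^+m_t+p^+w_t^*$ and $z=e^{-p^+w_t^*}A_t$.

In both cases, averaging and using (1.16) and (1.18) yields
$$m_t\le Rm_t+C\big(L+\log(1+m_t)\big)+e^{CL}(1+m_t)^r .$$
Since $R<1$ and $r<1$, it follows that $m_t\le e^{CL}$.

**The case $R=1$ –** Now $\langle J_t/\ell\rangle=(1-R)m_t=0$. Choose $k_0>0$ such that $\{k\ge k_0\}$ has positive measure, and set
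$$\psi_t=e^{-k_0m_t}+\int_0^te^{-k_0(m_t-m_s)}ds\le1+T .$$
On $\{k\ge k_0\}$, both $e^{-km_t}$ and $\Theta_t^{1-\chi}$ are at most $C\psi_t^{1-r}$. Combining this with (1.15)–(1.18),
$$J_t\le\xi^*+CL+N_t+(1-r)\mathbf 1_{\{k\ge k_0\}}\log\psi_t .$$
Divide by $\ell$, which is bounded away from zero, and average. We obtain
$$0\le CL+(1-r)\big\langle\ell^{-1}\mathbf 1_{\{k\ge k_0\}}\big\rangle\log\psi_t,$$
so $\psi_t\ge e^{-CL}$. Finally, $\dot\psi=1-k_0\psi\dot m$ and $\psi_0=1$. Hence
$$k_0e^{-CL}m_t\le k_0\int_0^t\psi_s\dot m_s\,ds=1+t-\psi_t\le1+T .$$
This proves (i). ∎

*Proof of (ii).* Set $\eta^*=\sup_{t\le T}|\eta_t|$ and $L=1+\langle\eta^*\rangle$. Constants now depend only on the law of $(p,\ell,q)$. Since $f\ge k$, for every $\beta\ge0$ we have
$$\rho\ge\frac{\langle\mathbf 1_{\{k>0\}}\rangle}{1+\|p\|_\infty}>0 .$$
By monotone convergence, there is $\ell_0>0$ with $R_0=\langle k^+/(\ell\vee\ell_0)\rangle>1$. Put $\varepsilon=\ell_0(R_0-1)/(2D)$.

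**A self-improving bound –** We claim that, for all $\beta\ge0$ and $K\ge0$,
$$w^\beta\le K\ \text{ on }[0,T]\quad\Longrightarrow\quad w^\beta\le-\varepsilon m+C(K+L)\ \text{ on }[0,T]. \tag{1.19}$$
We have $0<p+1/\rho\le C$. So (1.13) and the hypothesis give
$$pw^\beta-\tau^\beta\le(p+1/\rho)w^\beta+CL\le C(K+L).$$
By (1.11), $e^{\ell I}c\le e^{\eta^*+C(K+L)+fm}\,\dot m$. Multiplying by $\ell$ and integrating,
$$\ell I_t\le f^+m_t+\Lambda_t,\qquad \Lambda_t=\eta^*+C(K+L)+\log(1+\|\ell\|_\infty m_t)\ge0 .$$
The difference $\Delta_t=f^+m_t+\Lambda_t-\ell I_t$ is thus non-negative. Using $f\ge k$ and $\langle I_t\rangle=m_t$,
$$\langle\Delta_t\rangle\ge\ell_0\Big\langle\frac{\Delta_t}{\ell\vee\ell_0}\Big\rangle\ge\ell_0\big(R_0m_t-\langle I_t\rangle\big)=2D\varepsilon\,m_t .$$
Then (1.12) gives
$$Dw^\beta_t=\langle\Lambda_t-\Delta_t-\eta_t\rangle\le C(K+L)+\log(1+\|\ell\|_\infty m_t)-2D\varepsilon\,m_t .$$
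The logarithm is at most $D\varepsilon m_t+C$, which proves (1.19).

**Iteration –** Choose an integer $j$ with $j\varepsilon\ge\|\ell\|_\infty/D$. Recall that $w^\beta=w^0-\beta m$. By (1.12), $w^{j\varepsilon}\le L/D$. Apply (1.19) successively with $\beta=j\varepsilon,(j-1)\varepsilon,\dots,0$. We obtain $w^0\le-\varepsilon m+CL$.

By (1.13), $\tau^0\ge\varepsilon m-CL$, that is,
$$e^{g}\le e^{CL}e^{-\varepsilon m}\,\dot m .$$
The integral of the right side over $[0,T]$ is at most $e^{CL}/\varepsilon$. This is (1.14). ∎

## 2 The $n$-agent forward game

Take $E=\{1,\dots,n\}$ with the uniform measure. Divide (1.4) by $1-p_i/(n-1)$ and use (1.3). The result is (1.8), with coefficients and input
$$p^n_i=\frac{np_i}{n-1-p_i},\quad \ell^n_i=\frac{(n-1)\ell_i-q_i}{n-1-p_i},\quad q_i^n=\frac{nq_i}{n-1-p_i},\quad \xi^{n,i}=\frac{(n-1)\xi^i}{n-1-p_i}.$$
By (1.3), $\min_ip^n_i>-1$. When $\ell^n\ge0$, let $R_n$ be the index (1.9) of this triple.

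**Theorem 2.1.** *Let Assumption 1.1 hold, and suppose $\ell_i^n\ge0$ for all $i$.*

(i) *If $(p^n,\ell^n,q^n)$ is tame, there is a unique global Nash equilibrium. This applies in particular if $R_n=0$, or if $R_n<1$ and all $\ell_i^n>0$.*

(ii) *Suppose $R_n>1$, and each $|\delta^{\phi^i,W}-\delta^{Z^i,W}|$ is bounded away from zero. Then there is no equilibrium on any interval $[0,T]$ with $T>0$, whatever the initial data.*

*Proof.* **Admissibility –** Lemma 1.2 and Theorem 1.4(i) give a unique global solution of (1.4), which is continuous and adapted. The exponential moments of $\xi$ give $\mathbb E[m_T]<\infty$, so this solution is admissible. Proposition 1.1 concludes.

**Non-existence –** Let $v^i$ be the loading of $\xi^{n,i}$ on $W^i$, so that $1/v^i$ is bounded. For $a>0$, Girsanov's theorem provides $\mathbb P_a\sim\mathbb P$ on $\mathcal F_T$ under which each $W^i$ has drift $a(1+p_i^n)/v^i$. Under $\mathbb P_a$, the process $\xi^{n,i}_t-(1+p^n_i)at$ has initial value, drift and volatility bounded independently of $a$.

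If an equilibrium existed, (1.14) with $g_t=at$ would hold $\mathbb P_a$-a.s. Taking expectations would bound $\log\int_0^Te^{at}dt$ uniformly in $a$, which is impossible. ∎

**Remark 2.1.** If $\lambda_i'=1$ and $\lambda_i\ge1$, then $q^n=0$, $\ell^n\ge0$ and $R_n=0$. A unique equilibrium therefore exists for any mixture of risk aversions allowed by Assumption 1.1. This is the system analysed in the proof of [3, Theorem 2.1], where the mean consumption term in the drift of $Z^i$ is counted among the exogenous coefficients. Mixed risk aversions were not covered there.

It matters that this term is offset in the drift of $\phi^i$. If $\lambda_i'=0$, $\lambda_i=1$ and $p_i>0$ for all $i$, then $\gamma=0$ and $R_n=n>1$.

## 3 The mean-field forward game

### 3.1 Existence and non-existence of the mean-field Nash equilibrium

We now take $E=\Omega^1$. The index $R$ and the notion of tameness depend only on the law of $(\alpha,\theta,\lambda,\lambda')$.

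**Theorem 3.1.** *Let Assumption 1.1 hold, with $\lambda\ge1$ a.s.*

(i) *If $(p,\ell,q)$ is tame, there is a unique global mean-field Nash equilibrium. For every $T$, the variable $\int_0^T\overline{c^*_t}\,dt$ has moments of all orders. Conditionally on the type, the optimal criterion is a true martingale.*

(ii) *Suppose $R>1$, and fix $T>0$. For all sufficiently large $a$, the game in which $\phi_0$ is replaced by $e^{a\alpha(1+p)}\phi_0$ has no equilibrium on $[0,T]$.*

(iii) *Suppose $R>1$. There is $\varepsilon_0>0$, depending only on the law of $(p,\ell,q)$, with the following property. If, for some constant $\varsigma\ne0$,*
$$\Big|\frac{\delta^{\phi,B}-\delta^{Z,B}}{\varsigma\alpha}-(1+p)\Big|\le\varepsilon_0\qquad dt\otimes d\mathbb P\text{-a.e.}, \tag{3.1}$$
*then there is no equilibrium on any interval $[0,T]$ with $T>0$, whatever the initial data.*

The change of $\phi_0$ in (ii) multiplies every initial consumption rate by $e^a$. Condition (3.1) holds, for instance, when $\alpha$ and $\theta$ are deterministic and $\delta^{\phi,B}-\delta^{Z,B}$ is a non-zero constant.

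*Proof.* By Fubini's theorem, $\xi(\omega^0,\cdot)$ is an input for $\mathbb P^0$-a.e. $\omega^0$. Likewise, any admissible solution of (1.4) solves (1.8) for a.e. $\omega^0$.

**Existence and uniqueness –** Lemma 1.2 and Theorem 1.4(i) give a unique global solution $c^*$, which is continuous and adapted. By Jensen's inequality, for $j\ge1$,
$$\mathbb E^0\big[\langle e^{\xi^*_T}\rangle^j\big]\le\mathbb E\big[e^{j\xi_T^*}\big]<\infty .$$
Hence $m_T=\int_0^T\overline{c_t^*}\,dt$ has moments of all orders, and $c^*$ is admissible. Proposition 1.1 gives (i).

**Large initial consumption –** The change of $\phi_0$ replaces $\xi$ by $\xi+(1+p)a$. If an equilibrium exists, (1.14) with $g\equiv a$ gives
$$a+\log T\le C_0\big(1+\langle\xi_T^*\rangle\big)\qquad\mathbb P^0\text{-a.s.}$$
The right side is finite and does not depend on $a$. For large $a$, the inequality therefore fails with positive probability.

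**Arbitrary initial data –** Take $\varepsilon_0=1/(4C_0)$. For $a>0$, let $\mathbb P_a^0$ be the measure, equivalent to $\mathbb P^0$ on $\mathcal F_T^B$, under which $B$ has drift $a/\varsigma$. Under $\mathbb P^0_a\otimes\mathbb P^1$, condition (3.1) gives
$$\mathbb E_a\Big[\sup_{t\le T}|\xi_t-(1+p)at|\Big]\le C+\varepsilon_0aT,$$
with $C$ independent of $a$. If an equilibrium exists, take expectations in (1.14) with $g_t=at$. We get
$$\frac{aT}2+\log\frac T2\le C_0(1+C)+\frac{aT}4,$$
which is false for large $a$. ∎

### 3.2 Examples of populations

We apply Theorem 3.1 to the two cases left open in [3, Remark 3.2]. Assumption 1.1 remains in force.

**One heterogeneous weight –** Let $\lambda'=\lambda\ge1$ be random. Then $k=p(\gamma-\ell)$.

**Proposition 3.2.**

(a) *If $R<1$, there is a unique global equilibrium. The same holds if $R=1$, $\operatorname{ess\,inf}\lambda>1$ and $\mathbb E\big[p^-\log^+(1/|\ell-\gamma|)\big]<\infty$.*

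(b) *If $\alpha>1$ a.s., then $R<1$ for every bounded $\lambda\ge1$.*

(c) *If $\ell$ takes values in $[\ell_1,\ell_2]\subset(0,\infty)$, then $R<1$ whenever*
$$\frac{\ell_2}{\ell_1}<\Big(1+\frac{2(1-\mathbb E[p^-])}{\mathbb E[p^+]}\Big)^2. \tag{3.2}$$
*When $p$ is a positive constant, the right side cannot be increased.*

*Proof.* (a) Let $R<1$, and suppose first that $\gamma>0$. On $\{\ell\le\gamma/2\}$ we have $p^+\le2k^+/\gamma$, and elsewhere $p^+/\ell$ is bounded. So (C1) holds.

If $\gamma=0$, then on $\{p<0\}$ we have $\ell|k|^{-p^-}=\ell^{1-p^-}(p^-)^{-p^-}$, which is bounded. So (C2) holds.

For $R=1$, the stated condition implies (C2), because $p^-\log^+(1/p^-)$ is bounded. In all cases the triple is tame.

(b) Here $q\le0$, so $\gamma=0$ and $R=\mathbb E[p^-\mathbf 1_{\{\ell>0\}}]\le r<1$.

(c) Suppose $R\ge1$. Put
$$z=1-\mathbb E[p^-]>0,\qquad s_1=\mathbb E[p^+\mathbf 1_{\{\ell\le\gamma\}}],\qquad s_2=\mathbb E[p^+\mathbf 1_{\{\ell>\gamma\}}].$$
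From $1\le R\le s_1(\gamma/\ell_1-1)^++\mathbb E[p^-]$, we get $s_1>0$ and $\gamma/\ell_1\ge1+z/s_1$. From $1=\mathbb E[k^-]/\gamma\le s_2(\ell_2/\gamma-1)^++\mathbb E[p^-]$, we get $s_2>0$ and $\ell_2/\gamma\ge1+z/s_2$. Since $s\mapsto\log(1+z/s)$ is convex,
$$\frac{\ell_2}{\ell_1}\ge\Big(1+\frac z{s_1}\Big)\Big(1+\frac z{s_2}\Big)\ge\Big(1+\frac{2z}{\mathbb E[p^+]}\Big)^2 .$$
This contradicts (3.2).

For optimality, let $p>0$ be constant. Let $\ell$ take the values $\ell_1$ and $\ell_2\ge(1+2/p)\ell_1$ with equal probabilities. Then
$$\gamma=\frac{\ell_2}{1+2/p},\qquad R=\frac p2\Big(\frac{\gamma}{\ell_1}-1\Big). \tag{3.3}$$
Hence $R>1$ exactly when $\ell_2/\ell_1>(1+2/p)^2$. ∎

A deterministic $\lambda>1$ satisfies (3.2), and $\lambda\equiv1$ gives $R=0$. For bounded data we thus recover the existence statement of [3, Theorem 3.2].

For $\alpha=1/2$, $\theta=1$ and equally likely weights $2$ and $\lambda_2\ge4$, formula (3.3) gives $R=(\lambda_2-4)/6$. An equilibrium exists for all initial data if $\lambda_2\le10$. If $\lambda_2>10$, it fails to exist for large initial consumption. If in addition $\delta^{\phi,B}-\delta^{Z,B}$ is a non-zero constant, it fails to exist for every initial datum.

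**Remark 3.1.** The specification $\phi=Z^{1-\kappa}$ of [3, 4] corresponds to $\phi_0=z_0^{1-\kappa}$ and
$$\lambda=\lambda'=1-\kappa,\qquad \delta^\phi=(1-\kappa)\delta^Z,\qquad a^\phi=(1-\kappa)\big(a^Z-\tfrac\kappa2|\delta^Z|^2\big).$$
Proposition 3.2 therefore applies to a bounded, type-dependent $\kappa\le0$, with $\ell=|\kappa|$.

**Two common weights –** In this case the characterization includes the boundary.

**Proposition 3.3.** *Let $\lambda\ge1$ and $\lambda'\in\mathbb R$ be deterministic. A global equilibrium exists for all initial data if and only if*
$$(\lambda'-1)\,\mathbb E[p^-]\le(\lambda-1)\big(1+\mathbb E[p^+]\big)\quad\text{and}\quad(1-\lambda')\,\mathbb E[p^+]\le(\lambda-1)\big(1-\mathbb E[p^-]\big). \tag{3.4}$$
*It is then unique.*

*Proof.* If $\lambda'\ge1$, substitution in $\gamma=\mathbb E[k^-]$ shows that
$$\gamma=\frac{(\lambda'-1)\mathbb E[p^+]}{1+\mathbb E[p^+]},\qquad k=\frac{(1-\lambda')p}{1+\mathbb E[p^+]}.$$
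If $\lambda'<1$, it shows that
$$\gamma=\frac{(1-\lambda')\mathbb E[p^-]}{1-\mathbb E[p^-]},\qquad k=\frac{(1-\lambda')p}{1-\mathbb E[p^-]}.$$
So (3.4) says that $\mathbb E[k^+]\le\ell$, which is equivalent to $R\le1$.

If $R=0$, the triple is tame. If $0<R\le1$, then $\ell>0$ and $k$ is a non-zero constant multiple of $p$. Hence $|k|^{-p^-}$ is bounded, and the triple is again tame. Parts (i) and (ii) of Theorem 3.1 conclude. ∎

## 4 Discussion of the threshold

### 4.1 The critical value

The value $R=1$ does not decide existence by itself. Take $\alpha=2$ and $\theta=1$, so that $p=-1/2$. Take $\phi_0=z_0$, $\delta^\phi=\delta^Z$ and $a^\phi=a^Z$, so that $\xi=0$. Consider two equal groups with
$$(\lambda,\lambda')=(1+\ell_1,\,1+4\ell_1)\quad\text{and}\quad(\lambda,\lambda')=(1+\ell_2,\,1),\qquad \ell_1,\ell_2>0 .$$
Then $\gamma=0$, the values of $k$ are $2\ell_1$ and $0$, and $R=1$. Equation (1.8) becomes
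$$\dot c_1=\tfrac12(3\ell_1-\ell_2)\,c_1c_2,\qquad \dot c_2=\tfrac12(\ell_1-3\ell_2)\,c_2^2,\qquad c_1(0)=c_2(0)=1 .$$
A global equilibrium exists if and only if $\ell_1\le3\ell_2$. Condition (C2) fails here, because $k=0$ on the second group. It therefore cannot be dropped from the critical case.

### 4.2 Weights below one

The hypothesis $\lambda\ge1$ is necessary in the mean-field game when $|\delta^{\phi,W}-\delta^{Z,W}|$ is bounded away from zero. To see this, suppose that $\mathbb P(\ell<0)>0$ and that an equilibrium exists on $[0,T]$. The process
$$Y_t=-p\,\overline{\log c^*_t}-q\int_0^t\overline{c^*_s}\,ds$$
depends only on $(B,\zeta)$, and it has a continuous version by (1.10). Integrating (1.4) gives $e^{\ell I_T}=1+\ell\int_0^Te^{\xi_t+Y_t}dt$. Hence
$$|\ell|\int_0^Te^{\xi_t+Y_t}dt<1\qquad\text{a.s. on }\{\ell<0\}.$$
Use Girsanov's theorem on $W$ to add a drift $a$ to $\xi$. The law of $(B,\zeta)$ is unchanged, and the expectation of $\sup_{t\le T}|\xi_t-at|$ under the new measure is bounded uniformly in $a$. For large $a$, the last inequality therefore fails with positive probability. This is a contradiction, since the two measures are equivalent.

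## Conclusion

For bounded data and $\lambda\ge1$, the threshold for existence of a CRRA forward mean-field equilibrium for all initial data is $R=1$. The index involves only risk aversion, competition and the two feedback weights. With two common weights the characterization is complete. With one heterogeneous weight it is complete for $R\ne1$, and covers $R=1$ under the conditions of Proposition 3.2(a).

Three cases remain open: triples with $R\le1$ that are not tame, the description of those data for which an equilibrium survives when $R>1$, and unbounded types.
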